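# How Far Can Training Nodes Be Pruned? An Optimal Scaling Law and a Near-Lossless Ranking for Node Classification under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments on large graphs suggest that many training nodes can be discarded at no cost, provided the remaining ones are hard and representative with respect to the test set. We determine how many must be kept, in a minimax sense, when class probabilities vary smoothly with the node representations and the split is arbitrary. First, we give an explicit scaling law for every graph, tight up to one logarithmic factor, and compare it with the law of random pruning. Then, we construct one randomized ranking of the training nodes in nearly quadratic time, without using labels, the budget, or the smoothness. In bounded dimension, a prefix of this ranking attains $1+\delta$ times the minimax error of the entire training set. Its length is explicit and is optimal up to polylogarithmic factors, even among adaptive methods. In arbitrary dimension, the same ranking comes within $1+\delta$ of every adaptive method with polylogarithmically more nodes, up to an additive term governed by the full-data error.

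## 1 INTRODUCTION

Test error often falls as a small power of the training set size, and data pruning has been proposed as a way to do better [2]. The study [1] carried this program to node classification. It observed power laws with near-zero exponents, found that good subsets are hard and representative, and designed a ranking in which test nodes serve as references for choosing training nodes. On one benchmark, half of the training nodes performed comparably to all of them.

However, its theory does not say how far pruning can go. It bounds the risk of a given subset from above, gives no guarantee of representativeness for its algorithm, and makes no comparison with the risk of the best subset or of the full training set. Classical nonparametric rates do not fill this gap. They describe the worst member of a family of distributions, and they hide constant factors in the error. Under a law $k^{-v}$, a factor $2$ in error is worth a factor $2^{1/v}$ in data, so a claim that pruning costs nothing needs a leading constant near one.

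We therefore ask the following questions.

(1) On a given graph with a given split, what is the best possible curve of error against the number of retained nodes?

(2) When does this curve have a better exponent than random pruning?

(3) How few nodes preserve the error of the entire training set, and can one efficiently computed ranking find them?

For the first question, Theorem 1 shows that the optimal error with $k$ of the $n$ training nodes is $\Psi(k)+\Phi(n)$, up to a logarithmic factor. The function $\Psi$ depends only on the test nodes, and distribution shift enters only through the number $\Phi(n)$. For the second, we show that without shift a small exponent can improve only slightly, even for pruners that read every label. With shift, it can improve by an arbitrary factor.

Our main results answer the third question. In bounded dimension, the necessary number of nodes is the crossing point $\Psi(k)=\Phi(n)$, up to polylogarithmic factors, and our ranking reaches $1+\delta$ times the full-data error there (Theorem 4 and Corollary 5). At budgets where the error is well above the full-data error, the ranking is $(1+\delta)$-competitive with no assumption on dimension (Theorem 6). Neither proof evaluates the optimal error. Both transfer the performance of an optimal learner to our subset.

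## 2 BACKGROUND AND RELATED WORKS

**Node classification.** The node set $\mathcal V$ consists of $n\ge1$ training nodes $\mathcal V^{\rm tr}$ and $m\ge1$ test nodes $\mathcal V^{\rm ts}$. Let $N=n+m$. Each node has a label-independent representation $H_v$, such as its propagated features, and $D(u,v)=\|H_u-H_v\|_2$. Our theorems hold for any pseudo-metric $D$, and nothing is assumed about how the graph or the split arose.

There are $K$ classes, with $2\le K\le N$. As in [1, 4], the labels $y_v$ are independent given the representations, with class probabilities $\eta(v)$. We write $|\cdot|$ for the maximum norm on $\mathbb R^K$, and $\langle F\rangle$ for the average of a function $F$ over the test nodes.

A *modulus* is a nondecreasing subadditive function $\omega$ with $\omega(0)=0$. Put $d=\min(1,\omega\circ D)$, and let $B(x,r)$ be the closed $d$-ball.

**Assumption 2.1** (Smoothness). *The map $\eta$ belongs to the class $\mathcal F$ of maps from $\mathcal V$ to the probability simplex with $|\eta(u)-\eta(v)|\le d(u,v)$ for all $u,v$.*

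For $\omega(s)=cs$ this is the smoothness assumption of [1], imposed at the nodes. The *error* of a prediction $g$ is its excess test risk
$$\mathcal E(g;\eta)=\frac1m\sum_{t\in\mathcal V^{\rm ts}}\Big(\max_a\eta_a(t)-\eta_{g(t)}(t)\Big).$$

A *method of budget $k$* knows the graph, the split and $\omega$. It reads at most $k$ training labels, possibly adaptively and at random, and outputs $g$. Let $\mathrm{OPT}(k)$ be the minimum over such methods of $\max_{\eta\in\mathcal F}\mathbb E\,\mathcal E(g;\eta)$. This covers label-free pruning and active learning with any model, and $\mathrm{OPT}(n)$ is the full-data error. Let $\mathrm{RAND}(k)$ be the same minimum when the $k$ nodes must form a uniformly random subset.

Let $\mathcal J$ consist of $0$ and the positive distances $D(u,v)$ rounded up to powers of two. Set
$$L=\max\{\lceil\log_2N\rceil+3,\ |\mathcal J|\}.$$
Thus $L=O(\log N)$ when the ratios of positive distances are polynomially bounded.

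**Neural scaling laws.** Pruning was analyzed for the perceptron in [2], and limits of score-based pruning appear in [3]. Semi-supervised GNNs are studied statistically in [9]. Under covariate shift, [5, 6, 7] give minimax rates in terms of transfer exponents and related indices. These works do not optimize over subsets of a given, shifted training set.

**Data pruning.** Selection rules with approximation guarantees exist for surrogate objectives, such as the bottleneck distance [1], transport [13], and cuts [14]. Active learning in metric spaces is studied in [11]. Under near-uniform marginals, it need not improve the passive rate [10]. Asymptotically optimal sampling densities for local polynomial smoothing are derived in [12]. We know of no earlier selection rule that approaches the minimax error of a given training and test set with leading constant one.

We borrow several ideas. Using test nodes as references comes from [1]. Our radius $\rho$ is a version of the spread function of [8], and $r_\lambda$ is modeled on the facility radii of [15]. The proofs use ball growing [16], Assouad's method [20], Gibbs posteriors [17], importance-weighted risk estimates as in [18], and the logarithmic cutoff of potential theory.

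## 3 DERIVATION OF A SCALING LAW

**Definition 3.1** (Hardness radii). For $U\in\{\mathcal V^{\rm tr},\mathcal V^{\rm ts}\}$, $p\in\{2,3\}$ and $\tau>0$, the associated *radius function* is
$$\varrho(x)=\min\big\{1,\ \min\{r>0:\ r^p\,|B(x,r)\cap U|\ge\tau\}\big\}.$$
We write $\rho_\tau$ for the choice $(\mathcal V^{\rm tr},2,\tau)$ and $r_\lambda$ for the choice $(\mathcal V^{\rm ts},3,\lambda m)$.

Every radius function is positive and 1-Lipschitz for $d$. The radius $\rho_1$ balances bias against noise when all labels are used. The radius $r_\lambda$ balances the error on a ball against the cost of $r^{-2}$ labels, at price $\lambda$ each.

For $a\ge1$ we have $r_\lambda\le r_{a\lambda}\le a^{1/3}r_\lambda$. Hence $\langle r_\lambda\rangle/\lambda$ decreases continuously and strictly from $\infty$ to $0$, and it equals any given $k>0$ at a unique $\lambda_k$. Define the nonincreasing functions
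$$\Psi(k)=\langle r_{\lambda_k}\rangle=k\lambda_k,\qquad \Phi(k)=\langle\rho_{n/k}\rangle .$$

**Theorem 1.** *For every graph, split and modulus, and every $1\le k\le n$,*
$$\frac{\max\{\Psi(k),\Phi(n)\}}{32L}\le \mathrm{OPT}(k)\le16\Psi(k)+4\Phi(n),$$
$$\frac{\Phi(k)}{32L}\le\mathrm{RAND}(k)\le5\Phi(k).$$

All proofs are in Appendix B.

## 4 DATA PRUNING AGAINST THE POWER LAW

### 4.1 Comparing Related Methods

The first comparison concerns splits with bounded shift.

**Proposition 2.** *Suppose that $|B(t,r)\cap\mathcal V^{\rm tr}|/n\ge|B(t,r)\cap\mathcal V^{\rm ts}|/(am)$ for all test nodes $t$ and all $r\ge\Psi(k)$. Then $\mathrm{RAND}(k')\le10\Psi(k)$ whenever $ak/\Psi(k)\le k'\le n$.*

Several methods benchmarked in [1] read all training labels before pruning. The second comparison covers them.

**Proposition 3.** *Suppose a pruner reads all training labels and passes at most $k$ labeled nodes, and nothing else, to a learner. If the worst-case expected error is $E$, then for $0<\varepsilon\le1$,*
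$$\mathrm{OPT}\big(\lceil8L^4k/\varepsilon^2\rceil\big)\le E+\varepsilon+6\Phi(n).$$

### 4.2 Results and Findings

To interpret these bounds, ignore logarithms and consider errors above $\Phi(n)$. Suppose that random, optimal and label-aware pruning follow power laws with exponents $v$, $v^*$ and $v^{**}$.

**Without shift, small exponents stay small.** The two propositions give $1/v\le1/v^*+1$ and $1/v^*\le1/v^{**}+2$. Hence $v^{**}\le v/(1-3v)$ when $v<1/3$.

**With shift, the gain is unbounded.** Take $J\ge k$ sites at mutual distance $1$. Give site $j$ a test share of order $j^{-a}$ and a training share of order $j^{-b}$, where $1<a<3/2$, $b\ge a$, and $n$ is large. For $J^{-a}\le\lambda\le1$,
$$\langle r_\lambda\rangle\asymp\sum_jj^{-a}\min\{1,(\lambda j^a)^{1/3}\}\asymp\lambda^{1-1/a},$$
so $\Psi(k)\asymp k^{-(a-1)}$. In contrast,
$$\Phi(k)\asymp\sum_jj^{-a}\min\{1,(j^b/k)^{1/2}\}\asymp k^{-(a-1)/b}.$$
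Pruning therefore multiplies the exponent by $b$. The case $b=a$ shows that $1/v\le1/v^*+1$ is sharp.

**Remark 1.** Theorem 1 identifies exponents, but it cannot certify that pruning preserves accuracy, because its two sides differ by a factor of order $L$. The next section removes this factor from the error.

## 5 SEMI-SUPERVISED NODE RANKING

### 5.1 Modelling

**Hardness.** The *$i$-isolation* of $x$ relative to $U$ is the $D$-distance from $x$ to its $2^i$-th nearest node of $U$. The node $x$ counts if it lies in $U$, and the isolation is infinite if $|U|<2^i$. We regard isolated nodes as hard.

**Representativeness.** Always taking the hardest node overemphasizes outliers. We instead sample uniformly from a shortlist of hard nodes, and we randomize the length of the shortlist over all scales.

### 5.2 The Ranking

**Algorithm 1: Hard-and-representative ranking.**

*Subroutine* $\mathrm{Hard}(A,U)$. Choose $i,l$ independently and uniformly from $\{0,\dots,L-1\}$. List the $\min(2^l,|A|)$ nodes of $A$ with largest $i$-isolation relative to $U$, breaking ties in a fixed order. Return a uniform member of the list.

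*One draw.*

1. Choose $U$ uniformly from $\{\mathcal V^{\rm tr},\mathcal V^{\rm ts}\}$, and let the reference be $t=\mathrm{Hard}(\mathcal V^{\rm ts},U)$.
2. Choose $j\in\mathcal J$ uniformly among those for which $A_j(t)=\{v\in\mathcal V^{\rm tr}:D(t,v)\le j\}$ is nonempty.
3. Return $v=\mathrm{Hard}(A_j(t),\mathcal V^{\rm tr})$.

*Output.* Rank the training nodes by first appearance in a sequence of independent draws.

Given the distances, the ranking can be sampled in $O(N^2L^2)$ operations (Appendix A). It uses neither the labels nor $k$, $K$, $\delta$ or $\omega$.

### 5.3 Results and Analysis

Let $\mathrm{ERR}(k')$ be the least worst-case expected error of a learner that receives the labels of the first $\min(k',n)$ ranked nodes. Below, $0<\delta\le1$, $k\ge1$ is an integer, and $C$ is an absolute constant.

*5.3.1 Preserving the error of the entire training set.* Let $\kappa$ be the doubling dimension of $(\mathcal V,d)$, so that every subset is covered by at most $2^\kappa$ sets of at most half its diameter. For $f$-dimensional representations of norm at most $R$ and $\omega(s)=cs$, as in [1], we have $\kappa=O(f\log(2+cR))$. Put
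$$P=\big\lceil(e^{1/\delta}L)^{C(\kappa+1)}\big\rceil.$$

**Theorem 4.** *For every graph, split, modulus and budget,*
$$\mathrm{ERR}(Pk)\le\mathrm{OPT}(n)+\delta\max\Big\{\mathrm{OPT}(n),\frac{\Psi(k)}{32L}\Big\}\le(1+\delta)\,\mathrm{OPT}(k).$$

**Corollary 5.** *Let $k_0$ be the least positive integer with $\Psi(k_0)\le\Phi(n)$. Then*
$$\mathrm{ERR}(Pk_0)\le(1+\delta)\,\mathrm{OPT}(n).$$
*Conversely, every method with error at most $2\,\mathrm{OPT}(n)$, adaptive or not, has budget at least $k_0/P$.*

The proof shows that every discarded node has many retained nodes nearby. Imputing the discarded labels is not enough, since an optimal learner might react to a small bias repeated over many nodes. We instead construct labels whose law is *exactly* that of a nearby member of $\mathcal F$.

*5.3.2 Removing the dependence on dimension.*

**Theorem 6.** *For every graph, split, modulus and budget, and every $k'\ge e^{C/\delta^2}K^2L^6k$,*
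$$\mathrm{ERR}(k')\le(1+\delta)\,\mathrm{OPT}(k)+7\Phi(n).$$
*In particular, $\mathrm{ERR}(k')\le(1+2\delta)\,\mathrm{OPT}(k)$ whenever $\mathrm{OPT}(k)\ge224L\,\mathrm{OPT}(n)/\delta$.*

Here the argument is PAC-Bayesian. Once $\eta$ is known to accuracy $s$, a further label carries information of order $s^2$. An optimal method therefore yields a prior under which good predictions have low complexity, and our subset suffices to find one of them.

**Remark 2.** These theorems concern the information in the retained set. Their learners know $\omega$ and are not claimed to be efficient, and we make no claim about GNNs trained by gradient descent.

### 5.4 Sensitivity Analysis

**Proposition 7.** *(a) There are instances with a scaled shortest-path distance, $m\to\infty$ and $k=\lfloor m^{1/4}\rfloor$, for which $\mathrm{OPT}(k)=O(1/L)$, $\Phi(n)\le m^{-1/2}$ and $\Psi(k)\ge1/4$. On them, every fixed set of at most $\sqrt m$ training nodes has minimax error at least $1/4-o(1)$.*

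*(b) There are Euclidean instances with $L\to\infty$ and a budget $k$ on which any ranking chosen without knowledge of $\omega$ needs $\Omega(Lk)$ nodes to reach error $2\,\mathrm{OPT}(k)+7\Phi(n)$ for all linear $\omega$.*

By (a), the logarithmic gap for $\mathrm{OPT}$ in Theorem 1 is real, and Theorem 6 requires randomization. By (b), its budget overhead must be at least logarithmic.

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

Under smoothness alone, the test nodes determine the optimal scaling law, and the training set determines the level at which the law stops. One hard-and-representative ranking follows this law at all budgets and for all moduli. In bounded dimension it preserves the full-data error with a nearly minimal number of nodes. We leave open whether the additive term in Theorem 6 can be removed without a dimension assumption, and whether efficient learners can attain the factor $1+\delta$.

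## A IMPLEMENTATION DETAILS

Let $w(t)$ and $q(v)$ be the probabilities that a draw has reference $t$ and that it returns $v$. Both are positive. After sorting the distances and the isolations, one pass over the training nodes for each triple $(t,j,i)$ computes $q$. Sorting the values $E_v/q(v)$, for independent standard exponentials $E_v$, then samples the ranking.

The first $k'$ draws return only nodes among the first $k'$ ranked ones. A learner given that prefix can sample the draws, with their references, from their conditional law, which does not involve labels. We may therefore give the learner $k'$ independent draws and their labels.

## B FULL THEORETICAL ANALYSIS

Throughout, $\lambda=\lambda_k$, $r=r_\lambda$, $\Psi=\Psi(k)$ and $\rho=\rho_1$. We use the following standard facts.

- The frequency vector of $X$ independent labels has expected distance at most $X^{-1/2}$ from its mean. The distance exceeds $u$ with probability at most $2Ke^{-2Xu^2}$.
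- If $X$ is binomial or hypergeometric, then $\mathbb E(X+1)^{-1}\le1/\mathbb EX$. Hence $\mathbb E\min(1,X^{-1/2})\le\sqrt{2/\mathbb EX}$.
- A binomial variable $X$ is at most $\mathbb EX/2$ with probability at most $e^{-\mathbb EX/8}$.
- Predicting a largest coordinate of a vector $p$ at $t$ has excess risk at most $2|p-\eta(t)|$.

### B.1 Analysis of the draws

**Lemma 8.** *For every node $x$,*
$$\frac1m\sum_{t\in B(x,2r(x))\cap\mathcal V^{\rm ts}}r(t)\ge\frac{\Psi}{2k\,r(x)^2}.$$

*Proof.* If $r(x)=1$, the left side is $\Psi$. Otherwise start at $y=x$, and move to a node $y'\in B(y,r(y))$ with $r(y')<r(y)/2$ as long as one exists. At termination, $B(y,r(y))\subseteq B(x,2r(x))$, and $r\ge r(y)/2$ on $B(y,r(y))$. This ball has test share at least $\lambda/r(y)^3$. So the left side is at least $\lambda/(2r(y)^2)\ge\lambda/(2r(x)^2)$. ∎

**Lemma 9.** *(a) $\mathrm{Hard}(A,U)$ returns each $x\in A$ with probability at least $1/(L|A|)$. If $|B(x,u)\cap U|\le Q$ for an integer $Q\le2N$, this probability is also at least $1/(2L^2|Y|)$, where*
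$$Y=\{y\in A:|B(y,u)\cap U|\le2Q\}.$$

*(b) For every radius function $\varrho$ and test node $t$, we have $w(t)\ge\varrho(t)/(16L^2m\langle\varrho\rangle)$.*

*(c) For every node $x$, we have $w(B(x,2r(x)))\ge1/(32L^2k\,r(x)^2)$.*

*Proof.* (a) The choice $l=L-1$ gives the first bound. For the second, take the least $i\ge0$ with $2^i>Q$. Then $i\le L-1$ and $2^i-1\le2Q$. A node of $A$ at least as $i$-isolated as $x$ has fewer than $2^i$ nodes of $U$ in its $u$-ball, so it lies in $Y$. Hence $x$ is shortlisted for the $l$ with $|Y|\le2^l<2|Y|$.

(b) The set $U$ defining $\varrho$ is chosen with probability $1/2$. Apply (a) with $u=\varrho(t)/2$ and $Q=|B(t,u)\cap U|$, so that $u^pQ<\tau$. Every $y\in Y$ satisfies $(u/2)^p|B(y,u/2)\cap U|<\tau$, and hence $\varrho(y)>\varrho(t)/4$. Thus $|Y|\le4m\langle\varrho\rangle/\varrho(t)$.

(c) Combine (b) with Lemma 8. ∎

Since $\omega(2s)\le2\omega(s)$, whenever $B(t,u)$ contains a training node there is $j\in\mathcal J$ with
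$$B(t,u)\cap\mathcal V^{\rm tr}\subseteq A_j(t)\subseteq B(t,2u).\tag{1}$$

### B.2 Analysis of the scaling law

**Proof of Theorem 1.** *Upper bounds.* For random pruning, take a plurality vote in $B(t,u)$, where $u=\rho_{n/k}(t)$. If $u<1$, the expected number of voters is at least $u^{-2}$, so the excess risk is at most $2(1+\sqrt2)u\le5u$. If $u=1$ this bound is trivial.

For $\mathrm{OPT}$, draw $k$ independent references $t$ with probability proportional to $r(t)$. For each, read a uniform training node of $B(t,\rho(t))$. The frequency vector $p(t)$ of all training labels in this ball satisfies $\mathbb E|p(t)-\eta(t)|\le2\rho(t)$.

At a test node $x$, vote among the draws whose reference lies in $B(x,2r(x))$. By Lemma 8, their expected number is at least $1/(2r(x)^2)$. Given that number and the training labels, the votes are i.i.d. from a fixed mixture of the vectors $p(t)$. This mixture has expected distance at most $2(\rho(x)+2r(x))+2r(x)$ from $\eta(x)$, and sampling adds at most $2r(x)$. The excess risk at $x$ is therefore at most $16r(x)+4\rho(x)$.

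*Lower bounds.* Fix a radius function $\varrho$. Start with $R=\mathcal V^{\rm ts}$ and repeat the following step until $R$ is empty. Take $t\in R$ with largest $\varrho(t)$, and put $h=\varrho(t)/(8L)$. Since $2^L>m$, some $0\le j<L$ satisfies
$$|B(t,2(j+1)h)\cap R|\le2\,|B(t,2jh)\cap R|.$$
Record the core $Z=B(t,2jh)\cap R$, with $t_Z=t$, $h_Z=h$ and $\mu_Z=|Z|/m$. Delete the larger ball from $R$.

This construction gives
$$a:=\sum_Zh_Z\mu_Z\ge\frac{\langle\varrho\rangle}{16L},\qquad d(Z,Z')>h_Z+h_{Z'}\quad(Z\ne Z').$$
The bumps $\varphi_Z=(h_Z-d(\cdot,Z))_+$ have disjoint supports, contained in the balls $B(t_Z,\varrho(t_Z)/2)$. If $x$ and $y$ lie in the supports of different bumps, then $\varphi_Z(x)+\varphi_{Z'}(y)\le d(x,y)$. So for all signs $\sigma_Z$, the function $F=\sum_Z\sigma_Z\varphi_Z$ is 1-Lipschitz, and $(\frac12+F,\frac12-F,0,\dots,0)\in\mathcal F$.

Choose the signs uniformly. Let $n_Z$ be the expected number of labels that a given method reads in the support of $\varphi_Z$. As $h_Z\le1/32$, flipping $\sigma_Z$ changes the law of each such label by KL divergence at most $18h_Z^2$. By the chain rule and Pinsker's inequality, the two transcripts have average total variation distance at most $3h_Z\sqrt{n_Z}$. A wrong prediction on $Z$ costs at least $2h_Z$. Hence the average error is at least
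$$\sum_Zh_Z\mu_Z\big(1-3h_Z\sqrt{n_Z}\big).\tag{2}$$

For random pruning take $\varrho=\rho_{n/k}$. Then $n_Z\le4/\varrho(t_Z)^2$, so (2) is at least $a/2\ge\Phi(k)/(32L)$. The case $k=n$ gives $\mathrm{OPT}(k)\ge\mathrm{OPT}(n)\ge\Phi(n)/(32L)$.

For a general method take $\varrho=r$. Then $\mu_Z\le8\lambda/r(t_Z)^3$, so $h_Z^3\mu_Z\le\lambda/(64L^3)$. Also $\sum_Zn_Z\le k$ and $\lambda k=\Psi\le16La$. By Cauchy–Schwarz,
$$\sum_Zh_Z^2\mu_Z\sqrt{n_Z}\le\sqrt{\frac{a\lambda k}{64L^3}}\le\frac a{2L}.$$
Thus (2) is at least $a/2\ge\Psi/(32L)$. This argument also applies when $k>n$. ∎

**Proof of Proposition 2.** Let $u=\max(r(t),\Psi)$. If $u<1$, then $u^2|B(t,u)\cap\mathcal V^{\rm ts}|\ge\lambda m$. Hence $u^2|B(t,u)\cap\mathcal V^{\rm tr}|\ge\lambda n/a\ge n/k'$. So $\rho_{n/k'}(t)\le u$ in all cases, and $\Phi(k')\le2\Psi$. Apply Theorem 1. ∎

### B.3 Analysis of near-lossless pruning

Put $\theta=\lceil10L/\delta\rceil$. We call an event *negligible* if its probability is at most $10N^2e^{-\theta}$. Since $N\le2^{L-3}$ and $\Phi(n)\ge n^{-1/2}$, Theorem 1 gives
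$$10N^2e^{-\theta}\le\frac{\delta}{96L\sqrt N}\le\frac\delta3\,\mathrm{OPT}(n).\tag{3}$$
Errors are at most one, so (3) bounds the contribution of a negligible event.

**Lemma 10** (Gluing). *Let $\hat\eta,\eta_i\in\mathcal F$, and let $\chi_i\ge0$ be functions with $\sum_i\chi_i\le1$. Suppose every pair of nodes can be ordered as $(x,y)$ so that*
$$\sum_i|\chi_i(x)-\chi_i(y)|\,|\eta_i(y)-\hat\eta(y)|\le\gamma\,d(x,y).$$
*Let $\mathbf u$ be the uniform distribution on classes, and set*
$$\eta'=\hat\eta+\sum_i\chi_i(\eta_i-\hat\eta),\qquad\eta''=\frac{\eta'+\gamma\mathbf u}{1+\gamma}.$$
*Then $\eta''\in\mathcal F$. At each node, excess risks under $\eta'$ are $1+\gamma$ times those under $\eta''$.*

*Proof.* The difference $\eta'(x)-\eta'(y)$ is a convex combination of $\hat\eta(x)-\hat\eta(y)$ and the $\eta_i(x)-\eta_i(y)$, plus $\sum_i(\chi_i(x)-\chi_i(y))(\eta_i(y)-\hat\eta(y))$. Its norm is at most $(1+\gamma)d(x,y)$. Adding a multiple of $\mathbf u$ does not change differences between coordinates. ∎

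**Proof of Theorem 4.** Set
$$\Lambda=\frac{18}\delta,\qquad\zeta=\frac{\delta e^{-\Lambda}}{2400L},\qquad\xi(v)=\zeta r(v),\qquad\Gamma=\Big(\frac{24L}\zeta\Big)^\kappa.$$
For $C$ large enough, $k'=Pk$ is at least $2^{13}\theta^2L^5\Gamma k/\zeta^2$. Call a training node *retained* if one of the $k'$ draws returns it, and *discarded* otherwise.

*Step 1: discarded nodes are surrounded.* We claim that, except with probability $ne^{-\theta}$, every discarded $v$ has at least $\theta/\xi(v)^2$ retained nodes in $B(v,\xi(v))$.

Fix a training node $v$ and put $u=\xi(v)/L$. Ball growing gives $0\le j<L$ such that $A=B(v,ju)\cap\mathcal V^{\rm tr}$ contains at least half of $B(v,(j+1)u)\cap\mathcal V^{\rm tr}$. Then $v\in A\subseteq B(v,\xi(v))$, and $|B(x,u)\cap\mathcal V^{\rm tr}|\le2|A|$ for every $x\in A$.

Suppose the reference $t$ lies in $B(v,2r(v))$. By (1), with probability at least $1/L$ the neighborhood chosen in the draw contains $A$ and has diameter at most $12r(v)$. It is then covered by at most $\Gamma$ sets of diameter at most $u$. Apply Lemma 9(a) with $Q=2|A|$. A covering set that meets $Y$ has at most $4|A|$ training nodes, so $|Y|\le4|A|\Gamma$. Together with Lemma 9(c), this gives
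$$q(x)\ge\frac\pi{|A|}\quad(x\in A),\qquad\text{where }\pi=\frac1{256L^5\Gamma k\,r(v)^2}.$$

Let $b=\lceil\theta/\xi(v)^2\rceil$, so that $k'\pi\ge16b\theta$. If $|A|\le2b$, then $v$ is discarded with probability at most $e^{-k'\pi/(2b)}\le e^{-\theta}$. If $|A|>2b$, each draw returns a new node of $A$ with probability at least $\pi/2$ until $b$ have been returned. So fewer than $b$ are retained with probability at most $e^{-\theta}$. A union bound proves the claim. From now on we condition on the draws, which are independent of the labels.

*Step 2: a pilot estimate.* For discarded $v$, let $p(v)$ be the frequency vector of the retained labels in $B(v,\xi(v))$. Outside a negligible event, which includes the failure of Step 1, we have $|p(v)-\eta(v)|\le2\xi(v)$ for all discarded $v$.

The learner chooses any $\hat\eta\in\mathcal F$ satisfying these same inequalities, and predicts arbitrarily if none exists. Put $d_v(y)=\max\{d(y,v),\xi(v)\}$. For all nodes $y$ and all discarded $v$,
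$$|\eta(y)-\hat\eta(y)|\le4\xi(v)+2d(y,v)\le6d_v(y).\tag{4}$$

*Step 3: a cutoff.* Define
$$\chi(x)=\min\Big\{1,\ \min_{v\text{ discarded}}\frac1\Lambda\ln\frac{d_v(x)}{\xi(v)}\Big\}.$$
This function does not depend on labels. It vanishes at every discarded node and at every node whose label was used in Step 2.

Suppose $\chi(x)>\chi(y)$, and let $v$ attain the minimum at $y$. Then $\chi(x)-\chi(y)\le d(x,y)/(\Lambda d_v(y))$. By (4), Lemma 10 applies to $\eta'=\chi\eta+(1-\chi)\hat\eta$ with $\gamma=6/\Lambda=\delta/3$.

*Step 4: exact simulation.* Condition also on the labels at the nodes where $\chi=0$. This fixes $\hat\eta$. Independently at each training node $x$, create a label by using

- the true label $y_x$, with probability $\chi(x)/(1+\gamma)$;
- a sample from $\hat\eta(x)$, with probability $(1-\chi(x))/(1+\gamma)$;
- a uniform class otherwise.

Only retained labels are needed. The created labels are independent with laws $\eta''(x)$, and $\eta''\in\mathcal F$. Run an optimal full-data learner on them. By Lemma 10, its expected error under $\eta'$ is at most $(1+\delta/3)\,\mathrm{OPT}(n)$.

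It remains to pass from $\eta'$ to $\eta$. If $\chi(t)<1$, some discarded $v$ has $d_v(t)<e^\Lambda\zeta r(v)\le r(v)/2$. Then $r(v)\le2r(t)$, and (4) gives $|\eta(t)-\eta'(t)|\le12e^\Lambda\zeta r(t)$. If $\chi(t)=1$, then $\eta'(t)=\eta(t)$. So the error changes by at most
$$24e^\Lambda\zeta\Psi\le\frac\delta3\cdot\frac\Psi{32L}.$$
Adding (3) proves the first inequality. The second follows from the lower bounds of Section B.2. ∎

**Proof of Corollary 5.** The first claim follows from Theorem 4, because $\Psi(k_0)\le\Phi(n)\le32L\,\mathrm{OPT}(n)$.

For the converse, we may assume $k\le n$. If $\mathrm{OPT}(k)\le2\,\mathrm{OPT}(n)$, then Theorem 1 gives $\Psi\le320L\,\Phi(n)$. Set
$$\zeta=\frac1{640L},\qquad\Gamma=\Big(\frac{32}\zeta\Big)^\kappa,\qquad\lambda'=\frac{\lambda\zeta^4}{16L\Gamma}.$$
Call a test node $t$ *bad* if $r_{\lambda'}(t)>\zeta r(t)$.

We have $\lambda\le1$, so $r\ge\lambda^{1/3}$. Then $k\lambda=\langle r\rangle$ gives $r\ge k^{-1/2}$. Hence the values of $r$ fall into at most $L$ dyadic ranges $(R/2,R]$.

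Among the test nodes of one range, take a maximal set with pairwise distances greater than $4R$. The balls $B(x,2r(x))$ around its members are disjoint, so by Lemma 8 it has at most $2kR^2$ members. The range is therefore covered by at most $2kR^2\Gamma$ sets of diameter at most $\zeta R/2$. A covering set that contains a bad node of this range has test share less than $8\lambda'/(\zeta R)^3$. Summing over the ranges,
$$\frac1m\sum_{t\text{ bad}}r(t)\le\frac{16L\Gamma k\lambda'}{\zeta^3}=\zeta\Psi.$$

Since $r_{\lambda'}\le r$, we obtain $\langle r_{\lambda'}\rangle\le2\zeta\Psi\le\Phi(n)$. Finally, $\lambda'=\lambda_{k''}$ for $k''=\langle r_{\lambda'}\rangle/\lambda'\le16L\Gamma\zeta^{-4}k$. Thus $k_0\le\lceil k''\rceil\le Pk$. ∎

### B.4 Analysis in arbitrary dimension

For each test node $t$, let $A(t)$ be the neighborhood given by (1) for $u=\rho(t)$, and let $p(t)$ be its label frequency vector. Then
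$$\mathbb E\langle|p-\eta|\rangle\le3\Phi(n).\tag{5}$$

By Lemma 9(a), a draw produces each pair $(t,v)$ with $v\in A(t)$ with probability at least $w(t)/(L^2|A(t)|)$. By rejection, the learner can *thin* the draw so that exactly these pairs are accepted, with exactly these probabilities. Given the training labels, an accepted draw with reference $t$ has label distribution $p(t)$. Thinning works in the same way for any other choice of neighborhoods in (1).

For $T\subseteq\mathcal V^{\rm ts}$, let $\mathcal E_T$ be the part of the sum defining $\mathcal E$ that runs over $T$. For a distribution $Q$ on predictions on $T$ and for $\beta>0$, the Gibbs variational principle states that
$$F_T^\beta(Q,\eta):=-\frac1\beta\ln\mathbb E_{g\sim Q}\,e^{-\beta\mathcal E_T(g;\eta)}=\min_{Q'}\Big\{\mathbb E_{Q'}\mathcal E_T+\frac{\mathrm{KL}(Q'\|Q)}\beta\Big\}.\tag{6}$$

**Lemma 11.** *Suppose $b\ge L^2/(mw(t))$ for all $t\in T$, and let $k_2\ge\beta b$. From $k_2$ fresh draws the learner can produce $\hat g$ such that, given the training labels,*
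$$\mathbb E\,\mathcal E_T(\hat g;\eta)\le F_T^\beta(Q,\eta)+\frac{\beta b}{k_2}\cdot\frac{|T|}m+\frac2m\sum_{t\in T}|p(t)-\eta(t)|.$$

*Proof.* For a thinned draw $(t,v)$, let $X(g)=L^2/(mw(t))$ if the draw is accepted, $t\in T$ and $g(t)=y_v$. Let $X(g)=0$ otherwise. Then $0\le X\le b$ and
$$\mathbb EX(g)=U(g):=\frac1m\sum_{t\in T}p_{g(t)}(t),\qquad\mathbb EX(g)^2\le\frac{b|T|}m.$$

Let $\hat U$ be the average of $X$ over the draws. Sample $\hat g$ from $\hat Q\propto Qe^{\beta\hat U}$, which maximizes $\mathbb E_{Q'}\hat U-\mathrm{KL}(Q'\|Q)/\beta$ over $Q'$. The variational principle also gives
$$\mathbb E_{\hat Q}(\hat U-U)-\frac{\mathrm{KL}(\hat Q\|Q)}\beta\le\frac1\beta\ln\mathbb E_Q\,e^{\beta(\hat U-U)}.$$
By Jensen's inequality and $e^x\le1+x+x^2$ on $[0,1]$, the right side has expectation at most $\beta b|T|/(mk_2)$. Hence, for every fixed $Q'$,
$$\mathbb EU(\hat g)\ge\mathbb E_{Q'}U-\frac{\mathrm{KL}(Q'\|Q)}\beta-\frac{\beta b|T|}{mk_2}.$$
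Replacing $p$ by $\eta$ changes each value of $U$ by at most $\frac1m\sum_{t\in T}|p(t)-\eta(t)|$. Now apply (6). ∎

**Proof of Theorem 6.** Let $s=\max(r,\rho_\theta)$. This function is 1-Lipschitz. Also $\langle s\rangle\le\Psi+\sqrt\theta\,\Phi(n)$, because $\rho_\theta\le\sqrt\theta\rho$. Set
$$M=\lceil9/\delta\rceil+2,\qquad W=e^{24M^2},\qquad c=576K^2M,\qquad\zeta=\frac\delta{288L}.$$
For $C$ large enough, the draws can be split into two batches of sizes
$$k_1\ge256\,\theta L^4k,\qquad k_2\ge16cL^4W^2k/\zeta^2.$$

*Step 1: a pilot estimate.* Thin the first batch using the neighborhoods (1) for $u=s(t)$. Except with probability $2Kme^{-2\theta}$, each of these neighborhoods has label frequency within $3s(t)$ of $\eta(t)$.

For a node $x$ with $s(x)<1$, let $\tilde\eta(x)$ be the label frequency among the accepted draws whose reference lies in $B(x,2r(x))$. By Lemma 9(c), their expected number is at least $8\theta/s(x)^2$. So there are at least $\theta/s(x)^2$ of them, except with probability $e^{-\theta}$.

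Each such reference has $s(t)\le3s(x)$. Given the training labels, the mean of these votes is thus within $11s(x)$ of $\eta(x)$. Sampling adds at most $s(x)$, except with probability $2Ke^{-2\theta}$. Where $s(x)=1$, put $\tilde\eta(x)=\mathbf u$.

Outside a negligible event, $\eta$ therefore belongs to the compact set
$$\mathcal G=\{\eta^\circ\in\mathcal F:\ |\eta^\circ(x)-\tilde\eta(x)|\le12s(x)\text{ for all }x\}.$$
The learner knows $\mathcal G$, and predicts arbitrarily if it is empty. Fix $\hat\eta\in\mathcal G$. Any two members of $\mathcal G$ differ by at most $24s$ pointwise.

*Step 2: separating the scales.* Put $z=(\ln s)/(24M)$. For each integer $i$, define
$$T_i=\{t\in\mathcal V^{\rm ts}:\ i+1\le z(t)<i+M-1\},\qquad\chi_i=\big(\min\{1,\ z-i,\ i+M-z\}\big)_+.$$
Keep only the indices with $T_i\ne\emptyset$. Each test node lies in exactly $M-2$ blocks $T_i$, and $\chi_i=1$ on $T_i$. With $\sigma_i=e^{24M(i+M)}$, we have $\sigma_i/W\le s\le\sigma_i$ wherever $\chi_i>0$.

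Let $I$ be a residue class modulo $M$. The functions $\chi_i$ with $i\in I$ are positive on disjoint intervals of $z$. If $s(y)\le s(x)$, then
$$\sum_{i\in I}|\chi_i(x)-\chi_i(y)|\le z(x)-z(y)\le\frac{d(x,y)}{24M\,s(y)}.$$
Thus Lemma 10, with $\gamma=1/M$, glues *arbitrary* members $(\eta_i)_{i\in I}$ of $\mathcal G$ into some $\eta''\in\mathcal F$. Moreover, $\eta'=\eta_i$ on $T_i$.

*Step 3: extracting priors from an optimal method.* Define
$$\beta_i=\frac{c\,\sigma_i^2k}{\zeta\langle s\rangle},\qquad\Delta_i=\min_Q\max_{\eta^\circ\in\mathcal G}F_{T_i}^{\beta_i}(Q,\eta^\circ),$$
and let $Q_i$ attain the minimum. We claim that for every residue class $I$,
$$\sum_{i\in I}\Delta_i\le(1+1/M)\,\mathrm{OPT}(k)+\zeta\langle s\rangle.\tag{7}$$

The function $F_{T_i}^{\beta_i}$ is jointly continuous and convex in $Q$. For a continuous convex–concave function on a product of compact convex sets, minimum and maximum can be exchanged [19]. Applying this to $Q$ and to distributions on $\mathcal G$, we obtain a distribution $\pi_i$ with
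$$\mathbb E_{\eta_i\sim\pi_i}F_{T_i}^{\beta_i}(Q,\eta_i)\ge\Delta_i\quad\text{for every }Q.$$

Draw $\eta_i\sim\pi_i$ independently for $i\in I$, glue them, and run an optimal method of budget $k$ on $\eta''$. Let $R_i$ be the law of its output on $T_i$. Let $n_i$ be the expected number of labels it reads where $\chi_i>0$, so that $\sum_{i\in I}n_i\le k$. Let $R_i^0$ be the law of the output on $T_i$ when $\eta_i$ is replaced by $\hat\eta$. This law does not depend on $\eta_i$.

The replacement changes label laws only where $\chi_i>0$, and by at most $24\sigma_i/(1+\gamma)$ in each coordinate. Every coordinate is at least $\gamma/(K(1+\gamma))$. Bounding KL divergence by $\chi^2$ divergence and applying the chain rule, we get
$$\mathrm{KL}(R_i\|R_i^0)\le c\,\sigma_i^2n_i.$$

Now use (6), averaging first over $\eta_i$ and then over the other choices:
$$\Delta_i\le\mathbb E\,F_{T_i}^{\beta_i}(R_i^0,\eta_i)\le\mathbb E\Big[\mathbb E_{g\sim R_i}\mathcal E_{T_i}(g;\eta_i)+\zeta\langle s\rangle\frac{n_i}k\Big].$$
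The blocks $T_i$ with $i\in I$ are disjoint. By Lemma 10, the first terms sum to at most $(1+\gamma)\,\mathrm{OPT}(k)$. This proves (7).

*Step 4: learning from the second batch.* Condition on the training labels and the first batch, and suppose $\eta\in\mathcal G$. Lemma 9(b), applied to $r$ and to $\rho_\theta$, gives $w(t)\ge s(t)/(16L^2m\langle s\rangle)$. So on $T_i$ we may take $b_i=16L^4W\langle s\rangle/\sigma_i$ in Lemma 11. By the choice of $k_2$,
$$\frac{\beta_ib_i}{k_2}\le\frac{\zeta\sigma_i}W\le\zeta s(t)\le1\qquad(t\in T_i).$$
Lemma 11 with prior $Q_i$ gives a prediction $\hat g_i$ satisfying
$$\mathbb E\,\mathcal E_{T_i}(\hat g_i;\eta)\le\Delta_i+\frac1m\sum_{t\in T_i}\big(\zeta s(t)+2|p(t)-\eta(t)|\big).$$

At each test node, follow a uniformly random one of its $M-2$ blocks. Summing (7) over the $M$ residue classes, the conditional expected error is at most
$$\frac{M+1}{M-2}\,\mathrm{OPT}(k)+3\zeta\langle s\rangle+2\langle|p-\eta|\rangle.$$
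The first coefficient is at most $1+\delta/3$. By Section B.2 and the choice of $\zeta$, the second term is at most $\frac\delta3\mathrm{OPT}(k)+\Phi(n)$. Taking expectations and using (5) and (3) proves the bound. The final assertion follows from $\Phi(n)\le32L\,\mathrm{OPT}(n)$. ∎

**Proof of Proposition 3.** The given learner has at most $(nK+1)^k$ possible inputs. Let $Q$ be the average of its output laws over these inputs. Under any $\eta$, its output law $Q'$ is at most $(nK+1)^kQ$ pointwise, so $\mathrm{KL}(Q'\|Q)\le2kL$. By Lemma 9(a), $w\ge1/(Lm)$. Apply Lemma 11 with $T=\mathcal V^{\rm ts}$, $b=L^3$, $\beta=4kL/\varepsilon$ and $k_2=\lceil8L^4k/\varepsilon^2\rceil$, and use (5) and (6). ∎

### B.5 Analysis of the sensitivity examples

**Proof of Proposition 7.** In both parts $K=2$.

(a) Take a 3-regular expander on $m$ vertices, and place one test node and $m$ training nodes at each vertex. Let $D$ be the graph distance divided by $\log_2m$, and let $\omega(s)=s$. Then $L\asymp\log m$ and $\Phi(n)\le m^{-1/2}$.

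By the spectral gap, every 1-Lipschitz function has variance $O(L^{-2})$. A global vote among $k$ random training nodes therefore has error $O(1/L+k^{-1/2})=O(1/L)$.

A ball of radius $1/4$ contains at most $3m^{1/4}$ vertices. Hence $r_{1/(4k)}\ge1/4$, which gives $\lambda_k\ge1/(4k)$ and $\Psi(k)\ge1/4$.

For a fixed set $S$ of at most $\sqrt m$ nodes, the two choices $\eta_1=\frac12\pm\min\{\frac14,d(\cdot,S)\}$ agree on $S$. They equal $3/4$ and $1/4$, respectively, on all but $3m^{3/4}$ test nodes. One of them forces error at least $1/4-o(1)$.

(b) Take $G$ groups, each with $J=16^G$ sites. Each site of group $g\in\{1,\dots,G\}$ holds $2^g$ test nodes and $J^2$ training nodes. Distinct sites in group $g$ are at distance $J^{-g}$, and different groups are at distance $1$. This finite ultrametric embeds in Euclidean space, and $L\asymp G$. Group $g$ has test share $\mu_g\asymp2^{g-G}$.

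Let $k=aJ$ for a large integer constant $a$, and let $G$ be large. Under $\omega_g(s)=J^gs$, the sites of group $g$ are at mutual $d$-distance $1$, and each later group has diameter at most $1/J$. Summing over groups gives, for every $\lambda>0$,
$$\langle r_\lambda\rangle=O\big((\lambda J\mu_g^2)^{1/3}+1/J\big),\qquad\Phi(n)\le1/J.$$
By Theorem 1, $2\,\mathrm{OPT}(k)+7\Phi(n)\le C_1\mu_g/\sqrt a$ for an absolute constant $C_1$.

In a prefix of length $k'$ of any ranking, some group $g$ has at most $k'/G$ nodes in expectation. Use the modulus $\omega_g$. Put $h=4C_1/\sqrt a$, with $a$ large enough that $h\le1/32$. Set $\eta_1=\frac12\pm h$ with independent signs on the sites of group $g$, and $\eta_1=\frac12$ elsewhere. The argument for (2), with Cauchy–Schwarz, gives error at least
$$h\mu_g\Big(1-3h\sqrt{k'/(GJ)}\Big).$$
This exceeds $C_1\mu_g/\sqrt a$ unless $k'>GJ/(36h^2)=\Omega(Lk)$. ∎
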